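\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\bT}{\breve{\Theta}}
\newcommand{\IG}{I_{\mathrm{G}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Large Deviations for Isoperimetry]{Large Deviations for Isoperimetry: The Second-Order Term on Closed Manifolds and a Curvature-Free Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $I_n$ be the isoperimetric profile of the $n$-th power of a connected weighted Riemannian manifold of mass one, and let $\bT$ be the optimal convex function in the nonlinear log-Sobolev inequality of this manifold. Under nonnegative Bakry--\'Emery curvature, L.~Yu proved that $(e^{n\alpha}I_n(e^{-n\alpha}))^2=n\bT(\alpha)+o(n)$ for each $\alpha>0$. We strengthen this theorem in two ways. First, on every closed manifold with a smooth positive density, whatever its curvature, we show that the difference of the two sides is $-\frac12\bT'(\alpha)\ln n+O(\ln\ln n)$. The remainder is $O(1)$ if the sectional curvature is nonnegative, and also for the hypercube. Second, on complete manifolds with a continuous positive density, we give a condition on a single factor that is necessary and sufficient for the first-order formula to hold at all $\alpha>0$. Any lower bound on the Bakry--\'Emery curvature implies this condition, but the log-Sobolev inequality alone does not. The first result rests on a matrix Harnack estimate on product manifolds and a symmetric Schr\"odinger system. The second rests on a defective form of Bobkov's inequality.
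\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Isoperimetric profiles of product spaces can rarely be computed, so one looks for their behavior when the number of factors is large. For exponentially small sets in nonnegatively curved spaces, Yu \cite{Yu1} found that the leading term is given by the tradeoff between entropy and Fisher information on one factor. This paper addresses two questions raised by his theorem: what the next term is, and for which spaces the leading term is correct.

Throughout, $\M$ is a complete connected smooth Riemannian manifold of dimension $k\ge1$, possibly with smooth boundary, and $\nu=e^{-V}\mathrm{vol}$ is a probability measure with $V$ continuous. We call $(\M,\nu)$ a weighted manifold. The power $\M^n$ carries the Riemannian product metric and the measure $\nu_n=\nu^{\otimes n}$. Writing $A^r$ for the union of the closed $r$-balls centered in a Borel set $A$, put
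\[
\nu_n^+(A):=\liminf_{r\downarrow0}\frac{\nu_n(A^r)-\nu_n(A)}{r},\qquad I_n(a):=\inf_{\nu_n(A)=a}\nu_n^+(A).
\]
We work with the least ratio of boundary measure to volume,
\[
h_n(\ell):=e^{\ell}I_n(e^{-\ell}),\qquad \ell\ge0 .
\]
Let $\underline\Lambda(\alpha)$ and $\overline\Lambda(\alpha)$ be the lower and upper limits of $h_n(n\alpha)/\sqrt n$, and write $\Lambda(\alpha)$ when they agree.

For a probability density $\rho$ with respect to $\nu$, the entropy is $D(\rho):=\int\rho\ln\rho\dd\nu$. The Fisher information is $I(\rho):=4\int|\nabla\sqrt\rho|^2\dd\nu$ if $\sqrt\rho\in W^{1,2}(\nu)$, and is infinite otherwise. Let $\bT$ be the lower convex envelope of
\[
\Theta(\alpha):=\inf\{I(\rho):D(\rho)\ge\alpha\},\qquad\alpha\ge0 .
\]
Then $\bT(D)\le I$ is the optimal nonlinear log-Sobolev inequality. It is equivalent to the family of defective inequalities $sD\le I+\beta(s)$, where
\begin{equation}\label{eq:dual}
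\beta(s):=\sup_{I(\rho)<\infty}\{sD(\rho)-I(\rho)\},\qquad \bT(\alpha)=\sup_{s\ge0}\{s\alpha-\beta(s)\}.
\end{equation}
As in \cite{Yu1}, $K_{LS}$ and $K_{LS}^+$ denote the limits of $\bT(\alpha)/(2\alpha)$ at $0$ and at $\infty$. The first is the log-Sobolev constant. The function $\beta$ vanishes for $s\le 2K_{LS}$, is finite for $s<2K_{LS}^+$, and is infinite for $s>2K_{LS}^+$.

Yu's large deviations principle is the identity
\begin{equation}\label{eq:LDP}
\Lambda(\alpha)=\sqrt{\bT(\alpha)},\qquad\forall\alpha>0 .
\end{equation}
He proved it under $\Ric_V:=\Ric+\nabla^2V\ge0$, first with an auxiliary geometric assumption \cite[Theorem 1]{Yu1} and later without it \cite[Theorem 1.4]{Yu2}.

\subsection{Main Results}

\subsubsection{Second-Order Asymptotics}

Our first two theorems require compactness, but no sign condition on the curvature.

\begin{condition}[Smooth Closed Factor]\label{cond:closed}
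$\M$ is compact without boundary, and $V\in C^\infty(\M)$.
\end{condition}

The size of the remainder is measured by
\[
E_n:=\begin{cases}1&\text{if $\M$ has nonnegative sectional curvature (including $k=1$)},\\ 1+\ln\ln(en)&\text{otherwise}.\end{cases}
\]
The weight $V$ plays no role in this distinction.

\begin{thm}[Second-Order Large Deviations for Isoperimetry]\label{thm:second}
Assume Condition \ref{cond:closed} and let $\alpha>0$. Then $\bT$ has a positive derivative at $\alpha$, and there is $C=C(\M,V,\alpha)$ such that for all large $n$,
\begin{equation}\label{eq:second}
-CE_n\le h_n(n\alpha)^2-n\bT(\alpha)+\tfrac12\bT'(\alpha)\ln n\le C .
\end{equation}
In particular, \eqref{eq:LDP} holds, and
\[
\frac{I_n(e^{-n\alpha})}{e^{-n\alpha}\sqrt n}=\Lambda(\alpha)-\Lambda'(\alpha)\frac{\ln n}{2n}+O\Big(\frac{E_n}{n}\Big).
\]
\end{thm}

This is an isoperimetric counterpart of the Bahadur--Rao refinement \cite{BR} of Cram\'er's theorem. The upper bound comes from sets $\{\sum_if_i(x_i)\ge t\}$, the $\mathbf f$-coordinate half-spaces of \cite{Yu1}, so these sets are optimal to second order. The lower bound follows from an inequality valid in every dimension and at every volume.

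\begin{thm}[Finite-Dimensional Inequality]\label{thm:finite}
Assume Condition \ref{cond:closed} and let $s>0$. There is $C=C(\M,V,s)$ such that for all $n\ge1$ and $\ell\ge0$,
\[
h_n(\ell)^2+\frac s2\ln\big(1+h_n(\ell)^2\big)\ge s\ell-n\beta(s)-CE_n .
\]
\end{thm}

\begin{example}[Spheres, Tori, and the Hypercube]
The remainder in \eqref{eq:second} is bounded for round spheres and flat tori with arbitrary smooth weights. By reflection and Steiner symmetrization (see \cite{Ros}), the uniform measure on $[0,1]$ has the same profiles $I_n$ as the uniform probability measure on $\mathbb R/2\mathbb Z$. By the P\'olya--Szeg\H{o} inequality it also has the same $\Theta$. Hence \eqref{eq:second} holds for $[0,1]^n$ with $E_n=1$.
\end{example}

We do not determine the constant term in \eqref{eq:second}, and we leave the following question open.

\begin{problem}
Does Theorem \ref{thm:second} hold with $E_n=1$ under Condition \ref{cond:closed} alone?
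\end{problem}

\subsubsection{Large Deviations Principle without Curvature}

On a general weighted manifold, the validity of \eqref{eq:LDP} is decided by the small subsets of one factor. Define
\[
K_1:=\liminf_{\ell\to\infty}\frac{h_1(\ell)^2}{2\ell}\in[0,\infty],\qquad K_{IS}^-:=\liminf_{\ell\to\infty}\,\inf_{n\ge1}\frac{h_n(\ell)^2}{2\ell}.
\]

\begin{thm}[Criterion for the Large Deviations Principle]\label{thm:criterion}
Every weighted manifold satisfies $K_1\le K_{LS}^+$ and the following statements.
\begin{enumerate}
\item For every $\alpha>0$, we have $\underline\Lambda(\alpha)^2\le2K_1\alpha$ and
\[
\sup_{0\le s\le2K_1,\ s<\infty}\{s\alpha-\beta(s)\}\le\underline\Lambda(\alpha)^2\le\overline\Lambda(\alpha)^2\le\bT(\alpha).
\]
\item The identity \eqref{eq:LDP} holds if and only if $K_1=K_{LS}^+$. In that case also $h_n(\ell_n)^2/\ell_n\to2K_{LS}$ whenever $\ell_n\to\infty$ and $\ell_n/n\to0$.
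\item $K_{IS}^-=\min\{K_1,K_{LS}\}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:curv}
Suppose that $\M$ is compact, or that $\M$ has no boundary, $V\in C^2(\M)$ and $\Ric_V\ge-\kappa$ for some $\kappa>0$. Then $K_1=K_{LS}^+$. Hence \eqref{eq:LDP} holds and $K_{IS}^-=K_{LS}$.
\end{cor}

\begin{example}[Rough Potentials]
On $\mathbb R$, let $V(x)=x^4+b(x)$ with $b$ bounded and continuous. For constant $b$, half-lines are minimizers \cite{Bob96}, so $h_1(\ell)\asymp\ell^{3/4}$ for large $\ell$ and $K_1=\infty$. The property $K_1=\infty$ survives bounded perturbations of $V$. Thus \eqref{eq:LDP} holds for every such $b$.
\end{example}

\begin{example}[Thin Necks]
On $\mathbb R$, let $\nu$ have density proportional to $e^{-x^2/2}/\varphi(x)$. Here $\varphi\ge1$ is smooth and even, $\varphi(j)=j$ for all integers $j\ge1$, and $\int(\varphi-1)e^{x^2/2}\dd x<\infty$. For $x\ge1$ we have $\nu([x,\infty))\asymp e^{-x^2/2}/x$ and $\int_0^xe^{V}\asymp e^{x^2/2}/x$. Therefore
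\[
\sup_{x>0}\ \nu([x,\infty))\ln\frac1{\nu([x,\infty))}\int_0^xe^{V}<\infty,
\]
which is the Bobkov--G\"otze criterion \cite{BG} for $K_{LS}>0$. However, the half-lines $[j,\infty)$ have bounded ratio of boundary measure to volume. So $K_1=0$, and $\underline\Lambda(\alpha)=0<\bT(\alpha)$ for all $\alpha>0$.
\end{example}

\subsection{Related Works}

\begin{itemize}\item\textbf{Isoperimetry and Log-Sobolev Inequalities}\end{itemize}
Ledoux \cite{Led} and Bakry and Ledoux \cite{BL} derived Gaussian-type isoperimetry from the log-Sobolev inequality under a lower curvature bound, with a loss in the constant. The closest works to ours are Yu's papers \cite{Yu1,Yu2}. Besides \eqref{eq:LDP}, the second one proves $K_{IS}^-=K_{LS}$ and the moderate deviations limit under $\Ric_V\ge0$. Both also treat certain nonsmooth limits of such spaces, which we do not consider. The best rate that we know of is obtained by optimizing the parameter in \cite[Theorem 1.1]{Yu2}. It is the one-sided bound $h_n(n\alpha)^2\ge n\bT(\alpha)-O(\sqrt{n\ln n})$, again under $\Ric_V\ge0$. The necessity in our criterion uses cylinders over one factor, as does Inequality (k) of \cite[Theorem 3]{Yu1}.

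\begin{itemize}\item\textbf{Tensorization}\end{itemize}
The induction on the number of factors is due to Bobkov \cite{Bob97}. Barthe and Maurey \cite{BM} used it to tensorize Gaussian-type isoperimetric inequalities. Yu \cite{Yu3} combined it with compactness arguments to find $I_n$ near the volumes where $I_1$ touches a Gaussian minorant. He also announces there a proof by Bobkov's method of the lower bound on $K_{IS}^-$ from \cite{Yu2}. The one-factor inequality used below carries a defect, which lets it reach the nonlinear part of $\bT$. Its proof distinguishes constant and nonconstant limits, an idea that goes back to Rothaus's work on log-Sobolev extremizers.

\begin{itemize}\item\textbf{Harnack Estimates and Hypersurfaces}\end{itemize}
The matrix Harnack estimate for the heat equation is Hamilton's \cite{Ham1}; see \cite{Lee} for equations with lower-order terms. Hamilton \cite{Ham2} used it to extend Huisken's monotonicity formula \cite{Hui} to manifolds. We follow his maximum principle arguments, and our task is to control the dependence on $n$. Proposition \ref{prop:hyper} below is in the spirit of the log-Sobolev inequalities of Ecker \cite{Eck} and Brendle \cite{Bre} for Euclidean submanifolds. The solution of Schr\"odinger systems by Birkhoff's contraction theorem \cite{Bir} is standard; see \cite{CGP}.

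\subsection{Proof Idea and Paper Organization}

The lower bounds in \cite{Yu1,Yu2} use the growth of enlargements of a minimizer. We work on its boundary instead. We show that a boundary of constant weighted mean curvature $\eta$ inherits the inequality $sD\le I+n\beta(s)$ up to an error $O(E_n)$, with $\eta^2$ in place of $I$ and minus the logarithm of the perimeter in place of $D$. The perimeter is about $\sqrt n$ times the volume, and this produces the term $\frac12\ln n$. To pass from $\M^n$ to the hypersurface, we spread the surface measure by a Schr\"odinger semigroup. The log-Sobolev inequality bounds the $L^2$ norm of the resulting function, and the Harnack estimate keeps this function large on the surface.

Section \ref{sec:per} collects facts on perimeter. Section \ref{sec:hyper} proves the inequality for hypersurfaces, and Section \ref{sec:finite} deduces Theorem \ref{thm:finite}. Section \ref{sec:upper} constructs the matching sets and completes Theorem \ref{thm:second}. Section \ref{sec:free}, which does not use Sections \ref{sec:hyper}--\ref{sec:upper}, proves Theorem \ref{thm:criterion}. Corollary \ref{cor:curv} is proved in Appendix A.

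\section{From Boundary Measure to Perimeter}\label{sec:per}

For a Borel set $A\subseteq\M^n$, let $\Per(A)$ be the infimum of $\liminf_j\int|\nabla f_j|\dd\nu_n$ over Lipschitz $f_j:\M^n\to[0,1]$ converging to $\one_A$ in $L^1$. It is invariant under complementation. Under Condition \ref{cond:closed} it is the weighted De Giorgi perimeter. The functions $(1-d(\cdot,A)/r)_+$ show that $\Per\le\nu_n^+$. Conversely, the coarea inequality for Lipschitz functions \cite{BH},
\begin{equation}\label{eq:coarea}
\int|\nabla f|\dd\nu_n\ge\int_{-\infty}^{\infty}\nu_n^+(f>r)\dd r,
\end{equation}
provides level sets $A_j$ of suitable $f_j$ such that
\begin{equation}\label{eq:approx}
\nu_n(A_j\triangle A)\to0,\qquad\limsup_j\nu_n^+(A_j)\le\Per(A).
\end{equation}

\begin{lem}\label{lem:basic}
On every weighted manifold the following hold.
\begin{enumerate}
\item If $kn\ge2$, then $I_n(a)=\inf\{\Per(A):\nu_n(A)=a\}$.
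\item $h_{n+m}(\ell+\ell')\le h_n(\ell)+h_m(\ell')$. In particular, $h_n$ is nonincreasing in $n$.
\item For every $\ell_1$ there is $m$ such that $h_m$ is bounded on $[0,\ell_1]$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $0<\nu_n(A)<1$. The volume of $A_j$ in \eqref{eq:approx} can be made equal to $\nu_n(A)$ by adding a ball around an interior density point of $A^c$, or by removing one around an interior density point of $A$. The radius tends to zero. The boundary measure grows by at most the area of the sphere, which tends to zero since $kn\ge2$. This proves Statement 1. Statement 2 follows from it and $\Per(A\times A')\le\Per(A)\nu_m(A')+\nu_n(A)\Per(A')$. Complements of small balls show that $h_1$ is bounded near $0$, and then Statement 2 gives Statement 3.
\end{proof}

Let $\IG$ be the Gaussian isoperimetric profile, so that $\IG(a)\sim a\sqrt{2\ln(1/a)}$ as $a\to0$.

\begin{lem}\label{lem:gauss}
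Assume $K_1>0$.
\begin{enumerate}
\item A sequence of Lipschitz functions on $\M$ that is bounded in $W^{1,1}(\nu)$ is relatively compact in $L^1(\nu)$.
\item There is $c>0$ such that for all $n$ and all $A\subseteq\M^n$ with $0<\nu_n(A)\le1/2$,
\begin{equation}\label{eq:gauss}
\Per(A)\ge c\,\nu_n(A)\sqrt{\ln(1/\nu_n(A))}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
If $\int(|f|+|\nabla f|)\dd\nu\le1$, then \eqref{eq:coarea} and Markov's inequality give $\int(|f|-r)_+\dd\nu\le\sup_{0<a\le1/r}a/I_1(a)$, which tends to zero as $r\to\infty$. This uniform integrability and the local Rellich theorem prove Statement 1.

We next check that $I_1\ge c\IG$ for some $c>0$. Near $0$ this is the assumption. Near $1$ it follows by applying \eqref{eq:approx} to complements. If $I_1$ were not bounded below on a compact subinterval of $(0,1)$, Statement 1 would produce a nonconstant indicator function with zero gradient, contradicting connectedness. By the theorem of Barthe and Maurey \cite{BM}, $I_1\ge c\IG$ implies $I_n\ge c\IG$ for all $n$. Now apply \eqref{eq:approx}.
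\end{proof}

If $\M$ is compact, then $I_1(a)\ge ca^{1-1/k}$ for $0<a\le1/2$. So $K_1=\infty$, and Lemma \ref{lem:gauss} applies.

\section{From Log-Sobolev to Mean Curvature}\label{sec:hyper}

In this section we assume Condition \ref{cond:closed}, fix $s>0$, and set
\[
T:=4/s,\qquad\beta:=\beta(s).
\]
The Sobolev inequality on $\M$ shows that $\beta<\infty$. Constants $C$ may depend on $(\M,V,s)$ but not on $n$. The subscript $i$ refers to the $i$-th factor. Thus $\nabla_i^2$ is the $i$-th diagonal block of the Hessian, $L_i:=\Delta_i-\langle\nabla V(x_i),\nabla_i\rangle$, and $L:=\sum_iL_i$.

\subsection{A Matrix Harnack Estimate on Products}

Let $\Pi_i$ denote integration of the variable $x_i$ against $\nu$, and put
\[
Q:=\prod_{i=1}^n\Big(\mathrm{Id}+\frac1n\Pi_i\Big).
\]
This operator is self-adjoint on $L^2(\nu_n)$, has norm at most $e$, and satisfies $Qf\ge f$ for $f\ge0$. Its purpose is to limit the oscillation in each single variable.

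For $B\ge1$, let $\mathcal C_B$ be the set of smooth $\Psi>0$ on $\M^n$ such that
\[
\nabla^2\ln\Psi\ge-B,\qquad L_i\Psi\le B\Psi\quad(1\le i\le n).
\]
The first condition says that $\nabla^2\Psi(v,v)+B\Psi\ge(\partial_v\Psi)^2/\Psi$ for unit vectors $v$. Hence $\mathcal C_B$ is stable under positive sums and mixtures. It is also stable under freezing a variable, and therefore under $\Pi_i$ and $Q$.

Suppose that $\psi=e^w$ satisfies $\nabla^2w\ge-\lambda$ and $L_i\psi\le z\psi$, where $\lambda,z\ge0$. Then $\nabla_i^2w+\lambda$ is nonnegative, and its trace is at most $z+k\lambda-|\nabla_iw|^2+C|\nabla_iw|$. Consequently
\begin{equation}\label{eq:block}
|\nabla_i^2w|+|\nabla_iw|^2\le C(1+\lambda+z).
\end{equation}

Below, an operator with a smooth kernel relative to $\nu_n$ acts on measures through that kernel.

\begin{lem}[Matrix Harnack Estimate]\label{lem:harnack}
There are $B\ge1$ and $C$, independent of $n$, with the following property. Let $\Psi\in\mathcal C_B$, let $W-\frac s2\ln\Psi$ be constant, and let $\mathfrak m\neq0$ be a finite nonnegative measure on $\M^n$. Put $\psi_t:=e^{t(L+W)}Q\mathfrak m$, and let $-\lambda(t)$ be the least eigenvalue of $\nabla^2\ln\psi_t$ over $\M^n$. Then $\psi_T\in\mathcal C_B$, and
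\begin{equation}\label{eq:harnack}
\int_t^T\lambda(r)\dd r\le\frac12\ln\frac Tt+CE_n,\qquad0<t\le T.
\end{equation}
\end{lem}

\begin{proof}
Until $B$ is fixed in Step 3, constants are also independent of $B$. By \eqref{eq:block}, $|\nabla_i^2W|+|\nabla_iW|^2\le CB$. In particular, $W$ oscillates by at most $C\sqrt B$ in each variable. Write
\[
w:=\ln\psi,\qquad\Box:=\partial_t-L-2\langle\nabla w,\nabla\rangle,\qquad z(t):=\max_i\max_{\M^n}\frac{L_i\psi_t}{\psi_t}.
\]
Then $\partial_tw=Lw+|\nabla w|^2+W$, and for every smooth $f$,
\begin{equation}\label{eq:quot}
\Box(f/\psi)=\psi^{-1}(\partial_t-L-W)f .
\end{equation}
Both $\lambda$ and $z$ are nonnegative because $\M^n$ is closed.

\emph{Step 1: Oscillation in one variable.} Fix $i$ and let $\omega:=\ln(\Pi_i\psi/\psi)$. For $t\le T$, the heat kernel of $(\M,\nu)$ satisfies $e^{-C/t}\le p_t\le Ct^{-k/2}$. By the comparison principle, freezing $x_i$ in $W$ changes the kernel of $e^{t(L+W)}$ by a factor between $e^{-Ct\sqrt B}$ and $e^{Ct\sqrt B}$. So, for $0<\tau\le t$, the function $x_i\mapsto\psi_t$ is a mixture of the functions $p_\tau(\cdot,y)$, up to a factor $e^{\pm C\tau\sqrt B}$. Because of $Q$, it is also a mixture of the functions $p_t(\cdot,y)+1/n$, up to a factor $e^{\pm Ct\sqrt B}$. Hence
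\begin{equation}\label{eq:osc}
|\omega_t|\le C(\tau^{-1}+\tau\sqrt B)\quad(0<\tau\le t),\qquad|\omega_t|\le C\big(\ln(enT/t)+\sqrt B\big).
\end{equation}

\emph{Step 2: A bound on $z$.} Let $Z:=L_i\psi/\psi$ and $G:=|\nabla_iw|^2$, so that $Z=L_iw+G$. The operators $L_i$ and $\Pi_i$ commute with $L$, and $\nabla_i\omega=-\nabla_iw$. By \eqref{eq:quot} and Bochner's formula in the $i$-th factor,
\begin{align*}
\Box Z&=L_iW+2\langle\nabla_iW,\nabla_iw\rangle,\\
\Box G&=-2|\nabla\nabla_iw|^2-2\Ric_V(\nabla_iw,\nabla_iw)+2\langle\nabla_iW,\nabla_iw\rangle,\\
\Box\omega&=|\nabla\omega|^2+\Pi_i(W\psi)/\Pi_i\psi-W\ \ge\ G-C\sqrt B .
\end{align*}
Thus $\Box(Z+G)\le-2|\nabla_i^2w|^2+C_1(G+B)$ for a constant $C_1$. Also $Z+G\le\sqrt k|\nabla_i^2w|+3G+C$.

Let $0<\tau\le t/2$. On $\M^n\times[t-\tau,t]$, let $r$ be the time elapsed since $t-\tau$, and consider $\Xi:=r(Z+G)-(4+C_1T)\omega$. Then
\[
\Box\Xi\le\sqrt k|\nabla_i^2w|-2r|\nabla_i^2w|^2-G+C(\sqrt B+rB).
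\]
At a maximum point of $\Xi$, either $r=0$ or $\Box\Xi\ge0$. In the second case, multiplying the last display by $r$ gives $(r|\nabla_i^2w|)^2+rG\le C(1+\tau^2B)$. In both cases $r(Z+G)\le C(1+\tau^2B)$ at that point. Comparing with the values of $\Xi$ at time $t$, we obtain
\begin{equation}\label{eq:Z}
\tau Z_t\le C\Big(1+\tau^2B+\max_{\M^n\times[t-\tau,t]}|\omega|\Big).
\end{equation}
With $\tau=\frac12\min\{t,B^{-1/3}\}$ and the first bound in \eqref{eq:osc}, this yields
\begin{equation}\label{eq:z}
z(t)\le C(t^{-2}+B^{2/3}).
\end{equation}

\emph{Step 3: The Hessian.} Let $S:=\nabla^2w$. Let $R$ be the curvature tensor of $\M^n$, with the convention $\Ric_{ab}=R_{acbc}$. Commuting derivatives gives
\begin{align*}
\Box S_{ab}={}&2S_{ac}S_{cb}+2R_{acbd}(S_{cd}+w_cw_d)-(\Ric_V)_{ac}S_{cb}-(\Ric_V)_{bc}S_{ca}\\
&+F_{abc}w_c+\nabla_a\nabla_bW,
\end{align*}
where $F$ is a linear combination of $\nabla\Ric$, $\nabla^3V$ and $R*\nabla V$ on each factor. The components of $R$, $\Ric_V$ and $F$ vanish unless all their indices belong to the same factor.

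The function $\lambda$ is locally Lipschitz. Fix a time at which it is differentiable, and a point and a unit vector $v=(v_1,\dots,v_n)$ with $Sv=-\lambda v$. There $(\Box S)(v,v)\le-\lambda'$. Put $X(t):=\max_i\max_{\M^n}(|\nabla_i^2w|+|\nabla_iw|^2)$. Since $\sum_i|v_i|^2=1$, the block structure bounds the term with $R$ by $CX$, the terms with $\Ric_V$ by $C\lambda$, and the term with $F$ by $C\sqrt X$. Also $\nabla^2W\ge-sB/2$. Therefore, for almost every $t$,
\begin{equation}\label{eq:ric}
\lambda'\le-2\lambda^2+C(B+\lambda+X).
\end{equation}
If $\M$ has nonnegative sectional curvature, then $R_{acbd}v_av_b$ is a nonnegative form in $(c,d)$, with trace $\Ric(v,v)\le C$. As $S+\lambda\ge0$, the term with $R$ is then at least $-C\lambda$, and
\begin{equation}\label{eq:ric2}
\lambda'\le-2\lambda^2+C(B+\lambda+\sqrt X).
\end{equation}

By \eqref{eq:block}, $X\le C(1+\lambda+z)$. So \eqref{eq:z} and \eqref{eq:ric} give $\lambda'\le-\lambda^2+C(t^{-2}+B)$. For $b\ge0$, the function $r\mapsto b+1/r$ is a supersolution of $y'=-y^2+b^2$ that blows up at $r=0$. Comparison on $[t/2,t]$ therefore yields
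\begin{equation}\label{eq:lam}
\lambda(t)\le C(t^{-1}+\sqrt B).
\end{equation}
In particular $\max\{\lambda(T),z(T)\}\le CB^{2/3}$. We now fix $B$ so large that $CB^{2/3}\le B$. Then $\psi_T\in\mathcal C_B$.

\emph{Step 4: The coefficient $1/2$.} From now on constants may depend on $B$. Let $\gamma(t):=\min\{\ln(enT/t),T/t\}\ge1$. By \eqref{eq:Z} with $\tau=t/2$ and both bounds in \eqref{eq:osc}, $z\le C\gamma/t$. Together with \eqref{eq:lam}, this gives $X\le C\gamma/t\le C/t^2$. So \eqref{eq:ric} becomes
\[
\lambda'\le-2\lambda^2+C\gamma(t)/t .
\]
Under nonnegative sectional curvature, \eqref{eq:ric2} gives the same inequality with $1$ in place of $\gamma$, and in that case we redefine $\gamma:=1$.

The function $\zeta:=\lambda-1/(2t)$ satisfies $\zeta'\le-2\zeta/t+C\gamma/t$, that is, $(t^2\zeta)'\le Ct\gamma$. By \eqref{eq:lam}, $t^2\zeta\to0$ as $t\downarrow0$. Since $t\gamma(t)$ is nondecreasing, it follows that $\zeta\le C\gamma$. Splitting the integral at $T/\ln(en)$ shows that $\int_0^T\gamma\dd t\le CE_n$. This proves \eqref{eq:harnack}.
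\end{proof}

\subsection{An Inequality for Hypersurfaces}

Let $A\subseteq\M^n$ have finite positive perimeter. Let $N$ be the outer normal on its reduced boundary $\partial^*A$, and let $\sigma$ be the weighted area measure on $\partial^*A$ divided by $\Per(A)$. We say that $A$ has \emph{constant weighted mean curvature} $\eta$ if, along the flow of every smooth vector field, the first variation of $\Per$ is $\eta$ times that of $\nu_n$. For a gradient field this reads
\begin{equation}\label{eq:var}
\int\big(Lw-\nabla^2w(N,N)\big)\dd\sigma=\eta\int\langle\nabla w,N\rangle\dd\sigma,\qquad w\in C^\infty(\M^n).
\end{equation}

\begin{prop}[From Log-Sobolev to Mean Curvature]\label{prop:hyper}
Under Condition \ref{cond:closed}, every $A\subseteq\M^n$ of constant weighted mean curvature $\eta$ satisfies
\[
s\ln\frac1{\Per(A)}\le\eta^2+n\beta(s)+CE_n,\qquad C=C(\M,V,s).
\]
\end{prop}

\begin{proof}
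Take $B$ from Lemma \ref{lem:harnack} and define
\[
\Sigma:=\sup\Big\{\int\ln\Psi^2\dd\sigma:\ \Psi\in\mathcal C_B,\ \|\Psi\|_{L^2(\nu_n)}=1\Big\}.
\]
This number is finite: $\Psi=1$ is admissible, and \eqref{eq:block} bounds the oscillation of $\ln\Psi$. From an admissible $\Psi$ we shall build another element of $\mathcal C_B$ and compare the two.

\emph{Step 1: A contraction semigroup.} Put $W:=\frac s4\ln\Psi^2-\frac{n\beta}4$. By subadditivity of entropy, $sD\le I+n\beta$ on $\M^n$. For smooth $f$ with $\|f\|_2=1$, this and Gibbs' inequality give
\[
4\int Wf^2\dd\nu_n\le s\int f^2\ln f^2\dd\nu_n-n\beta\le4\int|\nabla f|^2\dd\nu_n .
\]
Hence $e^{t(L+W)}$ is a contraction of $L^2(\nu_n)$.

\emph{Step 2: The Schr\"odinger system.} The operator $\mathcal K:=Qe^{T(L+W)}Q$ has a smooth, symmetric, strictly positive kernel. The positive continuous functions modulo scalars are complete in Hilbert's metric $\operatorname{osc}\ln(\varphi_1/\varphi_2)$. By Birkhoff's theorem \cite{Bir}, a positive linear map whose image has finite diameter in this metric is a strict contraction. This applies to $\varphi\mapsto\mathcal K(\varphi\sigma)$, and inversion is an isometry. So $\varphi\mapsto1/\mathcal K(\varphi\sigma)$ fixes a ray. After rescaling, we obtain a smooth $\varphi>0$ with
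\[
\varphi\cdot\mathcal K(\varphi\sigma)=1 .
\]
Let $\psi_t:=e^{t(L+W)}Q(\varphi\sigma)$ and $\tilde\Psi:=Q\psi_T=1/\varphi$. By symmetry, $\|\psi_{T/2}\|_2^2=\int\varphi\,\mathcal K(\varphi\sigma)\dd\sigma=1$. Step 1 then gives $\|\tilde\Psi\|_2\le e$, and Lemma \ref{lem:harnack} gives $\tilde\Psi\in\mathcal C_B$. Therefore
\begin{equation}\label{eq:new}
\int\ln\tilde\Psi^2\dd\sigma\le\Sigma+2 .
\end{equation}

\emph{Step 3: Small times.} Let $y(t):=\int\ln\psi_t\dd\sigma$. We claim that
\begin{equation}\label{eq:small}
\liminf_{t\downarrow0}\Big(y(t)+\frac12\ln(4\pi t)\Big)\ge\int\ln\varphi\dd\sigma+\ln\frac1{\Per(A)} .
\end{equation}
Here $n$ and $A$ are fixed. We have $\psi_t\ge e^{-t\|W\|_\infty}e^{tL}(\varphi\sigma)$. As $t\downarrow0$, the kernel of $e^{tL}$ relative to $\nu_n$ is
\[
(1+o(1))\,e^{\sum_iV(x_i)}(4\pi t)^{-kn/2}e^{-d(\mathbf x,\mathbf x')^2/(4t)},
\]
uniformly while $d(\mathbf x,\mathbf x')/\sqrt t$ stays bounded. At each $\mathbf x\in\partial^*A$, the area measure blows up to that of a hyperplane. Hence $\liminf_{t\downarrow0}\sqrt{4\pi t}\,\psi_t(\mathbf x)\ge\varphi(\mathbf x)/\Per(A)$. Moreover, $\partial^*A$ is a varifold of multiplicity one with bounded mean curvature. The monotonicity formula \cite[\S17]{Sim} shows that balls of radius $r\le1$ centered on $\partial^*A$ have $\sigma$-measure at least $c_Ar^{kn-1}$. So $\sqrt t\,\psi_t$ is bounded away from zero on $\partial^*A$ for small $t$, and Fatou's lemma gives \eqref{eq:small}.

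\emph{Step 4: Comparison.} With $w=\ln\psi_t$, the identity \eqref{eq:var} gives
\[
y'(t)=\int\big(\nabla^2w(N,N)+\eta\langle\nabla w,N\rangle+|\nabla w|^2+W\big)\dd\sigma\ge-\lambda(t)-\frac{\eta^2}4+\int W\dd\sigma .
\]
Integrate from $t$ to $T=4/s$, apply \eqref{eq:harnack}, and let $t\downarrow0$ using \eqref{eq:small}. The terms $\frac12\ln t$ cancel, and
\[
y(T)\ge\int\ln\varphi\dd\sigma+\ln\frac1{\Per(A)}-\frac{\eta^2+n\beta}s+\int\ln\Psi^2\dd\sigma-CE_n .
\]
Since $\psi_T\le\tilde\Psi$ and $\varphi=1/\tilde\Psi$, it follows from \eqref{eq:new} that
\[
\Sigma+2\ge\int\ln\Psi^2\dd\sigma+\ln\frac1{\Per(A)}-\frac{\eta^2+n\beta}s-CE_n .
\]
Taking the supremum over $\Psi$ and subtracting $\Sigma$ completes the proof.
\end{proof}

\section{From Mean Curvature to Isoperimetry}\label{sec:finite}

Without a curvature assumption $I_n$ need not be concave, so concavity cannot be used to control the mean curvature of a minimizer. We minimize over the volume as well.

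\begin{proof}[Proof of Theorem \ref{thm:finite}]
Fix $n$. For a set $A$ with $a:=\nu_n(A)>0$, put $h:=\Per(A)/a$ and
\[
\mathcal F(A):=h^2+\frac s2\ln(1+h^2)+s\ln a .
\]
Since $\Per\le\nu_n^+$, it suffices to show that $\mathcal F\ge-n\beta(s)-CE_n$. For $a\le1/2$ we have $h\ge c_na^{-1/(kn)}$, so $\mathcal F\to\infty$ as $a\to0$. By compactness in $BV$ and lower semicontinuity of the perimeter, $\mathcal F$ has a minimizer $A$.

If $h^2\le s$ for this minimizer, then \eqref{eq:gauss} gives $\ln(1/a)\le C$. So $\mathcal F(A)\ge-C$, which suffices because $\beta(s)\ge0$. If $h^2>s$, the vanishing of the first variation of $\mathcal F$ says that $A$ has constant weighted mean curvature
\[
\eta=h-\frac s{2h}\Big(1+\frac s{2(1+h^2)}\Big)^{-1}\in[0,h].
\]
Proposition \ref{prop:hyper} then gives $h^2\ge-s\ln(ah)-n\beta(s)-CE_n$, which implies the claim.
\end{proof}

\section{The Other Direction: From Extremizers to Near-Optimal Sets}\label{sec:upper}

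As in \cite{Yu1}, the competitors are superlevel sets of products of log-Sobolev extremizers. The Euler--Lagrange equation gives their perimeter to the required precision.

\begin{proof}[Proof of Theorem \ref{thm:second}]
Let $s$ be any subgradient of $\bT$ at $\alpha$, and write $\beta=\beta(s)$. Then $\bT(\alpha)=s\alpha-\beta$, and $\alpha$ is a subgradient of $\beta(\cdot)$ at $s$. Moreover $s\ge2K_{LS}>0$, since $\M$ is closed and connected. In this proof constants may depend on $\alpha$.

\emph{Step 1: Extremizers.} By Rothaus's theorem \cite{Rot}, for every $s'>0$ the supremum defining $\beta(s')$ is attained, and the maximizers are smooth and positive. (The substitution $f=\sqrt{\rho e^{-V}}$ turns the weight into a smooth potential, which is the setting of \cite{Rot}.) The entropy of a maximizer is a subgradient of $\beta(\cdot)$ at $s'$. So it is at least $\alpha$ if $s'>s$, and at most $\alpha$ if $s'<s$. As $s'\to s$, these entropies and the corresponding Fisher informations stay bounded. By the Rellich--Kondrachov theorem, letting $s'\downarrow s$ and $s'\uparrow s$ yields maximizers $e^{u_1},e^{u_2}$ for $\beta(s)$ with $D(e^{u_2})\le\alpha\le D(e^{u_1})$.

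Write $\alpha=\lambda D(e^{u_1})+(1-\lambda)D(e^{u_2})$ with $\lambda\in[0,1]$. Since $\alpha>0$, after relabeling we may assume that $\lambda>0$ and $u_1$ is not constant. Both functions solve
\begin{equation}\label{eq:EL}
-2Lu-|\nabla u|^2=su-\beta\quad\text{on }\M .
\end{equation}

Fix also a Morse function $u_0$ on $\M$ with $\int e^{u_0}\dd\nu=1$. Let $U(\mathbf x):=\sum_if_i(x_i)$, where eight of the $f_i$ equal $u_0$, another $\lfloor\lambda(n-8)\rfloor$ equal $u_1$, and the rest equal $u_2$. Under the product probability measure $\mu:=e^U\nu_n$, the mean of $U$ is $n\alpha+O(1)$. By \eqref{eq:EL}, uniformly on $\M^n$,
\begin{equation}\label{eq:ELn}
-2LU-|\nabla U|^2=sU-n\beta+O(1).
\end{equation}

\emph{Step 2: The law of $U$.} By stationary phase, the characteristic function of $u_0$ under $e^{u_0}\nu$ is $O(|\xi|^{-1/2})$. The law of $u_1$ under $e^{u_1}\nu$ has a nonzero absolutely continuous part. So its characteristic function has modulus at most $e^{-c\min\{\xi^2,1\}}$. Hence the characteristic function of $U$ under $\mu$ is bounded by $C(1+|\xi|)^{-4}e^{-cn\min\{\xi^2,1\}}$. By Fourier inversion, $U$ has a $C^2$ density $p$ with
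\[
\|p^{(j)}\|_\infty\le Cn^{-(j+1)/2},\qquad j=0,1,2 .
\]
The densities of $(U-n\alpha)/\sqrt n$ are thus uniformly Lipschitz. By the central limit theorem, they converge locally uniformly to a nondegenerate Gaussian density. So for large $n$ and $|t-n\alpha|\le\sqrt n$ we have $p(t)\asymp n^{-1/2}$, and for all $r\ge0$,
\begin{equation}\label{eq:taylor}
p(t+r)=p(t)\big(1+\kappa r+O(r^2/n)\big),\qquad\kappa:=p'(t)/p(t)=O(n^{-1/2}).
\end{equation}

\emph{Step 3: Volume and perimeter.} For such $t$ let $A_t:=\{U\ge t\}$. By \eqref{eq:taylor},
\begin{equation}\label{eq:vol}
\nu_n(A_t)=e^{-t}\int_0^\infty e^{-r}p(t+r)\dd r=e^{-t}p(t)\big(1+\kappa+O(1/n)\big).
\end{equation}
Suppose that $t$ is a regular value of $U$, and take surface integrals with respect to the weighted area. The coarea formula gives $\int_{U=t}|\nabla U|^{-1}=e^{-t}p(t)$. Next apply the divergence theorem to the field $e^{(U-t)/2}\nabla U$ on $A_t$. By \eqref{eq:ELn} and \eqref{eq:taylor},
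\begin{align*}
\int_{U=t}|\nabla U|&=\frac{e^{-t}}2\int_0^\infty e^{-r/2}\big(st+sr-n\beta+O(1)\big)p(t+r)\dd r\\
&=e^{-t}p(t)\big((st-n\beta)(1+2\kappa)+O(1)\big).
\end{align*}
By Cauchy--Schwarz, $\Per(A_t)^2$ is at most the product of these two surface integrals. Since $st-n\beta=O(n)$ and $\kappa^2=O(1/n)$,
\[
\Big(\frac{\Per(A_t)}{\nu_n(A_t)}\Big)^2\le\frac{(st-n\beta)(1+2\kappa)+O(1)}{(1+\kappa+O(1/n))^2}=st-n\beta+O(1).
\]

\emph{Step 4: Conclusion.} By \eqref{eq:vol}, the continuous function $\ell(t):=-\ln\nu_n(A_t)$ equals $t+\frac12\ln n+O(1)$. So $\ell(t_n)=n\alpha$ for some $t_n=n\alpha-\frac12\ln n+O(1)$. Regular values are dense by Sard's theorem. The profile $I_n$ is lower semicontinuous, by Lemma \ref{lem:basic} and compactness in $BV$. Letting $t\to t_n$ through regular values, we get
\[
h_n(n\alpha)^2\le n\bT(\alpha)-\frac s2\ln n+C .
\]
In particular $1+h_n(n\alpha)^2\le Cn$, so Theorem \ref{thm:finite} gives
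\[
h_n(n\alpha)^2\ge n\bT(\alpha)-\frac s2\ln n-CE_n .
\]
These bounds hold for every subgradient $s$, and $E_n=o(\ln n)$. Hence the subgradient is unique, that is, $s=\bT'(\alpha)$.
\end{proof}

\section{From One Factor to Products without Curvature}\label{sec:free}

We now return to an arbitrary weighted manifold. Let $\mathcal R$ be the class of densities $e^u$ with $u$ smooth and constant outside a compact set. By completeness, smooth compactly supported functions are dense in $W^{1,2}(\nu)$. As $D$ is lower semicontinuous, restricting $\rho$ to $\mathcal R$ changes neither $\beta$ nor $\bT$. For the same reason, our $\bT$ agrees with that of \cite{Yu1}, where finite second moments are required.

\subsection{A Defective Bobkov Inequality}

\begin{lem}\label{lem:bobkov}
Let $0<s<2K_1$, $0<\theta<1$ and $t:=\theta s$. Then $\beta(s)<\infty$. Moreover, there is $R_0>\beta(s)$ such that for all $R\ge R_0$ and all bounded Lipschitz probability densities $\rho$,
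\begin{equation}\label{eq:bobkov}
\int\sqrt{(R-t\ln\rho)_+\rho^2+|\nabla\rho|^2}\dd\nu\ge\sqrt{R-\theta\beta(s)} .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: Large values of $\rho$.} Put $b(r):=\min\{t\ln r,R\}$ and $m(r):=\nu(\rho>r)\le1/r$. Let $c:=(\theta^{-1/2}-1)/2$. Choose $H_0\ge e^{1/c}$ such that $I_1(a)\ge a\sqrt{s\ln(1/a)}$ for $0<a\le1/H_0$, and assume $R\ge t\ln H_0$. For $r\ge H_0$ we then have
\[
\nu^+(\rho>r)\ge m(r)\sqrt{b(r)/\theta},\qquad(rb(r))'\le b(r)+t\le(1+c)b(r).
\]
By \eqref{eq:coarea} and the layer-cake formula, for every $H\ge H_0$,
\begin{equation}\label{eq:tail}
\int_{\rho>H}\big(\sqrt{b(\rho)}\,|\nabla\rho|-b(\rho)\rho\big)\dd\nu\ge c\int_H^\infty bm\dd r-tH\ln H\cdot m(H).
\end{equation}
This also holds with $R=\infty$. Since $|\nabla\rho|^2/\rho-b\rho\ge2(\sqrt b|\nabla\rho|-b\rho)$ for $b\ge0$, it gives $I(\rho)-tD(\rho)\ge-3t\ln H_0$ on $\mathcal R$. Every number in $(0,2K_1)$ can serve as $t$, so $\beta(\cdot)$ is finite on that interval. Write $\beta=\beta(s)$.

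\emph{Step 2: A sequence of counterexamples.} Suppose that \eqref{eq:bobkov} fails for $(\rho_j,R_j)$ with $R_j\to\infty$. Put $\delta_j:=\|\sqrt{\rho_j}-1\|_2\in(0,\sqrt2]$; we may assume that $\delta_j\to\delta$. In pointwise formulas we drop the index $j$ and write $b=b(\rho)$. Since $\sqrt{R-\theta\beta}\le\sqrt R-\theta\beta/(2\sqrt R)$, the function
\[
f:=2\sqrt R\Big(\sqrt{(R-b)\rho^2+|\nabla\rho|^2}-\sqrt R\,\rho\Big)+t(\rho-1)
\]
has integral less than $-\theta\beta$.

Fix $H\ge H_0$ and let $j$ be so large that $R_j\ge\max\{1,t\ln H\}$. On $\{\rho>H\}$, Cauchy--Schwarz with the vector $(\sqrt{R-b},\sqrt b)$ gives $f\ge2(\sqrt b|\nabla\rho|-b\rho)$. On $\{\rho\le H\}$, put
\[
\mathsf e:=2\sqrt R\Big(\sqrt{(R-b)\rho^2+|\nabla\rho|^2}-\sqrt{R-b}\,\rho\Big),\qquad\chi(r):=r\ln r-r+1 .
\]
There $f=\mathsf e-t\chi(\rho)-(\sqrt R-\sqrt{R-b})^2\rho$, and $(\sqrt R-\sqrt{R-b})^2\le t^2(\ln\rho)^2/R$. On $[0,H]$, both $\chi(r)$ and $r(\ln r)^2$ are at most $C_H(\sqrt r-1)^2$. Also $m_j(H)\le C_H\delta_j^2$. Using \eqref{eq:tail}, we obtain
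\begin{multline}\label{eq:star}
\theta\beta+\int_{\rho_j\le H}\mathsf e_j\dd\nu+2c\int_H^\infty b_jm_j\dd r\\
\le t\int_{\rho_j\le H}\chi(\rho_j)\dd\nu+2tH\ln H\cdot m_j(H)+\frac{C_H\delta_j^2}{R_j}\le C_H'\delta_j^2 .
\end{multline}
In particular $\int_{H_0}^\infty b_jm_j\dd r\le C\delta_j^2$. Hence for $H\ge2H_0$ and large $j$,
\begin{equation}\label{eq:UI}
\int_{\rho_j>H}\rho_j\dd\nu\le2\int_{H/2}^\infty m_j\dd r\le\frac{C\delta_j^2}{\ln(H/2)},
\end{equation}
with $C$ independent of $H$.

\emph{Step 3: Compactness.} The functions $v_j:=(\rho_j\wedge H-1)/\delta_j$ are bounded in $L^2$, and $|v_j|\le H/\delta_j$. On $\{\rho\le H\}$ we have $(R-b)\rho^2\le C_HR$, and so $\mathsf e\ge c_H\min\{|\nabla\rho|^2,|\nabla\rho|\}$. Treating $|\nabla\rho_j|\le1$ and $|\nabla\rho_j|>1$ separately, we get almost everywhere
\[
(1+2|v_j|)|\nabla v_j|\le(1+2|v_j|)^2+C_H\delta_j^{-2}\mathsf e_j\one_{\{\rho_j\le H\}} .
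\]
By \eqref{eq:star}, the sequence $v_j(1+|v_j|)$ is bounded in $W^{1,1}(\nu)$. By Lemma \ref{lem:gauss} it is relatively compact in $L^1$, so $(v_j)$ is relatively compact in $L^2$.

Let $Y$ be a vector field such that $e^{-V}Y$ is smooth and compactly supported in the interior of $\M$. Apply Cauchy--Schwarz with the vector $(\sqrt{R-|Y|^2},Y)$, and note that $r\sqrt{1-b(r)/R}\to r$ uniformly on $[0,H]$. This gives
\begin{equation}\label{eq:lsc}
\int_{\rho_j\le H}\mathsf e_j\dd\nu\ge\int\Big(2\langle Y,\nabla(\rho_j\wedge H)\rangle-\big(\rho_j\wedge H+o(1)\big)|Y|^2\Big)\dd\nu,
\end{equation}
where $o(1)$ is uniform for uniformly bounded fields $Y$.

\emph{Step 4: The case $\delta>0$.} By Step 3, \eqref{eq:UI} and a diagonal argument, a subsequence of $\rho_j$ converges in $L^1$ to a nonconstant density $\rho$. Fatou's lemma applied to $\int_{H_0}^\infty b_jm_j\dd r$ shows that $D(\rho)<\infty$. Choose $H$ with $\nu(\rho=H)=0$. Pass to the limit in \eqref{eq:star} and \eqref{eq:lsc}, and take the supremum over $Y$. This shows that $\rho\wedge H\in W^{1,2}(\nu)$ and
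\[
\theta\beta+\int\frac{|\nabla(\rho\wedge H)|^2}{\rho\wedge H}\dd\nu\le tD(\rho)+2t\int_{\rho>H}\rho\ln\rho\dd\nu .
\]
Letting $H\to\infty$, we get $\theta\beta+I(\rho)\le\theta sD(\rho)\le\theta(I(\rho)+\beta)$, with $I(\rho)$ finite. Thus $I(\rho)=0$, a contradiction.

\emph{Step 5: The case $\delta=0$.} Now \eqref{eq:star} forces $\beta=0$. Linearizing $sD\le I$ gives the Poincar\'e inequality $\frac s2\operatorname{Var}_\nu(v)\le\int|\nabla v|^2\dd\nu$. Fix $H$ so large that the right side of \eqref{eq:UI} is at most $\delta_j^2/2$, and let $v_j\to v$ in $L^2$ along a subsequence. By \eqref{eq:UI} and $|r-1|\ge|\sqrt r-1|$, we have $\int v\dd\nu=0$ and $\int v^2\dd\nu\ge1/2$. Since $\rho_j\to1$ in measure and $(v_j^2)$ is uniformly integrable,
\[
\frac{m_j(H)}{\delta_j^2}=\frac1{(H-1)^2}\int_{\rho_j>H}v_j^2\dd\nu\to0,\qquad\frac1{\delta_j^2}\int_{\rho_j\le H}\chi(\rho_j)\dd\nu\to\frac12\int v^2\dd\nu .
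\]
Divide \eqref{eq:star} by $\delta_j^2$, use \eqref{eq:lsc} with $\delta_jY$ in place of $Y$, and let $j\to\infty$. The supremum over $Y$ gives $\int|\nabla v|^2\dd\nu\le\frac t2\int v^2\dd\nu$. As $t<s$, this contradicts the Poincar\'e inequality.
\end{proof}

\subsection{The Lower Bound}

\begin{prop}\label{prop:lower}
Let $0<s<2K_1$ and $0<\theta<1$. There is $C$ such that for all $n\ge1$ and $\ell\ge0$,
\[
h_n(\ell)^2\ge\theta\big(s\ell-n\beta(s)\big)-C .
\]
\end{prop}

\begin{proof}
Take $t$ and $R_0$ from Lemma \ref{lem:bobkov}. By \eqref{eq:gauss}, we can choose $C>0$ such that $h_n(\ell)^2\ge R_0$ for all $n$ and all $\ell\ge C/t$. Define continuous functions on $[0,1]$ by
\[
J_n(a):=a\sqrt{\big(t\ln(1/a)-n\theta\beta(s)-C\big)_+},\qquad J_n(0):=0 .
\]
We prove by induction that $\nu_n^+(A)\ge J_n(\nu_n(A))$. This is trivial for the one-point space $\M^0$. Let $n\ge1$ and $\nu_n(A)=a>0$. If $J_n(a)\le a\sqrt{R_0}$, the claim holds by the choice of $C$.

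Otherwise, take Lipschitz $f_j:\M\times\M^{n-1}\to[0,1]$ with $f_j\to\one_A$ in $L^1$ and $\int|\nabla f_j|\dd\nu_n\to\Per(A)$. Put
\[
F_j(x):=\int f_j(x,\mathbf y)\dd\nu_{n-1}(\mathbf y),\qquad G_j(x):=\int_0^1J_{n-1}\big(\nu_{n-1}(f_j(x,\cdot)>r)\big)\dd r .
\]
Minkowski's inequality, \eqref{eq:coarea} and the induction hypothesis give
\[
\int|\nabla f_j|\dd\nu_n\ge\int\sqrt{G_j^2+|\nabla F_j|^2}\dd\nu .
\]
For $0<r<1$, both $F_j(x)$ and $\nu_{n-1}(f_j(x,\cdot)>r)$ converge in $L^1(\nu)$ to the measure of the slice of $A$ over $x$. Hence $G_j-J_{n-1}(F_j)\to0$ in $L^1(\nu)$. Let $a_j:=\int F_j\dd\nu$, so that $a_j\to a$. For large $j$, Lemma \ref{lem:bobkov} applies with $\rho=F_j/a_j$ and $R=t\ln(1/a_j)-(n-1)\theta\beta(s)-C$. It gives
\[
\int\sqrt{J_{n-1}(F_j)^2+|\nabla F_j|^2}\dd\nu\ge J_n(a_j).
\]
Therefore $\nu_n^+(A)\ge\Per(A)\ge J_n(a)$.
\end{proof}

\subsection{The Upper Bound}

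Step 1 below adapts the coarea argument of \cite[Section 6]{Yu1}. There, concavity of $I_n$ is used to reach a prescribed volume. We use subadditivity instead.

\begin{prop}\label{prop:upper}
If $\ell_j\to\infty$ and $\ell_j/n_j\to\alpha\in[0,\infty)$, then
\[
\limsup_{j\to\infty}\frac{h_{n_j}(\ell_j)^2}{\ell_j}\le\inf_{\alpha'>\alpha}\frac{\bT(\alpha')}{\alpha'} .
\]
The right side equals $\bT(\alpha)/\alpha$ if $\alpha>0$, and $2K_{LS}$ if $\alpha=0$.
\end{prop}

\begin{proof}
\emph{Step 1: Approximate volumes.} Fix $\rho_1,\rho_2\in\mathcal R$ and $\lambda\in[0,1]$. Let $\bar D$ and $\bar I$ be the averages of their entropies and Fisher informations with weights $\lambda,1-\lambda$, and assume $\bar D>0$. On $\M^m$, let $F$ be the product of $\lfloor\lambda m\rfloor$ copies of $\rho_1$ and $m-\lfloor\lambda m\rfloor$ copies of $\rho_2$. By \eqref{eq:coarea} and Cauchy--Schwarz,
\[
\int_0^\infty\nu_m^+(F>r)\dd r\le(1+o(1))\sqrt{m\bar I}.
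\]
Let $r_\pm:=\exp(m\bar D\pm m^{2/3})$. Chebyshev's inequality for $\ln F$ under $F\nu_m$ shows that
\[
\int_{r_-}^{r_+}\nu_m(F>r)\dd r=\int(F\wedge r_+-r_-)_+\dd\nu_m\to1 .
\]
The levels with $\nu_m(F>r)<\exp(-m\bar D-2m^{2/3})$ contribute $o(1)$ to this integral. Also $\nu_m(F>r)\le1/r_-$ for $r\ge r_-$. Choosing among the remaining levels, we obtain numbers $\ell_m'$ with
\begin{equation}\label{eq:rough}
\ell_m'=m\bar D+o(m),\qquad h_m(\ell_m')\le(1+o(1))\sqrt{m\bar I}.
\end{equation}

\emph{Step 2: A crude bound at exact volumes.} Apply \eqref{eq:rough} with one fixed nonconstant density. For every $\ell$ beyond some $\ell_1$, it provides $\ell'\in[\ell/2,\ell]$ and $m\le C\ell$ with $h_m(\ell')\le C\sqrt\ell$. Repeat this with $\ell-\ell'$ until the remainder is at most $\ell_1$. Summing geometric series and using Lemma \ref{lem:basic}, we find $C$ such that
\begin{equation}\label{eq:crude}
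h_m(\ell)\le C\sqrt{1+\ell}\quad\text{whenever }m\ge C(1+\ell).
\end{equation}

\emph{Step 3: Exact volumes.} Given $\alpha'>\alpha$ and $\epsilon>0$, choose the data in Step 1 with $\bar D\ge\alpha'$ and $\bar I\le\bT(\alpha')+\epsilon$. Let $m_j$ be the largest $m$ with $\ell_m'\le\ell_j$. Then $m_j\sim\ell_j/\bar D$ and $\ell_j-\ell_{m_j}'=o(\ell_j)$. Since $\bar D>\alpha$, there is $c>0$ with $n_j-m_j\ge c\ell_j$ for large $j$. By Lemma \ref{lem:basic}, \eqref{eq:rough} and \eqref{eq:crude},
\[
h_{n_j}(\ell_j)\le h_{m_j}(\ell_{m_j}')+h_{n_j-m_j}(\ell_j-\ell_{m_j}')\le\sqrt{\ell_j\bar I/\bar D}+o(\sqrt{\ell_j}).
\]
Letting $\epsilon\downarrow0$ completes the proof.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
By Lemma \ref{lem:bobkov}, $\beta$ is finite on $(0,2K_1)$. Hence $K_1\le K_{LS}^+$.

Propositions \ref{prop:lower} and \ref{prop:upper} give the chain of inequalities in Statement 1. The endpoint $s=2K_1$ is covered because $\beta$ is nondecreasing and $\beta(0)=0$. If $K_1<\infty$, take $\ell_j\to\infty$ with $h_1(\ell_j)^2/\ell_j\to2K_1$, and let $n_j:=\lceil\ell_j/\alpha\rceil$. By Lemma \ref{lem:basic},
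\[
h_{n_j}(n_j\alpha)\le h_1(\ell_j)+h_{n_j-1}(n_j\alpha-\ell_j)=h_1(\ell_j)+O(1).
\]
Thus $\underline\Lambda(\alpha)^2\le2K_1\alpha$.

If $K_1=K_{LS}^+$, then the supremum in Statement 1 equals $\bT(\alpha)$ by \eqref{eq:dual}, so \eqref{eq:LDP} holds. Conversely, \eqref{eq:LDP} and Statement 1 give $\bT(\alpha)\le2K_1\alpha$ for all $\alpha>0$, and hence $K_{LS}^+\le K_1$.

Finally, $\beta(s)=0$ for $s<2\min\{K_1,K_{LS}\}$. So Proposition \ref{prop:lower} gives $K_{IS}^-\ge\min\{K_1,K_{LS}\}$. The bound $K_{IS}^-\le K_1$ is trivial, and Proposition \ref{prop:upper} with $\alpha=0$ gives $K_{IS}^-\le K_{LS}$. This proves Statement 3. When $K_1=K_{LS}^+\ge K_{LS}$, the same two propositions give the moderate deviations limit in Statement 2.
\end{proof}

\section*{Appendix A: Proof of Corollary \ref{cor:curv}}

For compact $\M$ we have seen that $K_1=\infty$. Assume now that $\Ric_V\ge-\kappa$, and let $P_t$ be the heat semigroup of $(\M,\nu)$. By Theorem \ref{thm:criterion}, it suffices to prove $2K_1\ge s$ for every $s>0$ with $\beta(s)<\infty$. We follow the semigroup method of \cite{Led,BL} and use two known facts.

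First, the local Bobkov inequality (\cite{BL}, \cite[Theorem 3.1]{AM}) states that for Lipschitz $f:\M\to[0,1]$,
\[
\IG(P_tf)\le P_t\sqrt{\IG(f)^2+c(t)|\nabla f|^2},\qquad c(t):=(e^{2\kappa t}-1)/\kappa .
\]
Integrating and letting $f\to\one_A$ gives $\int\IG(P_t\one_A)\dd\nu\le\sqrt{c(t)}\Per(A)$. Second, by Gross's theorem for defective inequalities \cite[Section 5.2]{BGL}, $\beta(s)<\infty$ implies that $P_t:L^p\to L^q$ is bounded whenever $p>1$ and $q-1=e^{st}(p-1)$.

Fix $t>0$, $p>1$ and $0<\gamma<(1-e^{-st})/p$. For $F:=P_t\one_A$ and $a:=\nu(A)\to0$,
\[
\int_{F>a^\gamma}F\dd\nu\le a^{-\gamma(q-1)}\|F\|_q^q\le Ca^{q/p-\gamma(q-1)}=o(a).
\]
Since $\int F\dd\nu=a$ and $\IG(x)/x$ is decreasing, we get $\int\IG(F)\dd\nu\ge(1-o(1))\,a\sqrt{2\gamma\ln(1/a)}$, uniformly in $A$. Therefore $K_1\ge\gamma/c(t)$. Let $\gamma$ increase to its upper bound, then $p\downarrow1$, and then $t\downarrow0$. This yields $K_1\ge s/2$. \qed

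\end{document}
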